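# On the Sharp Overlap Exponent of Schwarz Methods in $H(D;\Omega)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-level overlapping Schwarz methods have condition number $O(H/\delta)$ for the gradient, the curl and the divergence, where $H$ is the subdomain diameter and $\delta$ the overlap. We study the graph space of an arbitrary homogeneous constant coefficient operator $D$ of order $k$, with convex shape-regular subdomains. On periodic domains, a scalable method with boundedly many coarse functions per subdomain exists if and only if $D$ has constant rank. The best exponent of $H/\delta$ valid for all such domains, subdomains and weights of $D$, with the coarse space chosen in advance, is then $2\max\{k,m\}-1$, where $m$ is the least order of a potential for $D$. For first-order operators with $m\ge1$ that satisfy a tangential condition, and for flat interfaces, we find the exact order of the condition number and show that no coarse space of comparable dimension improves it. This extends to finite elements with commuting interpolation on convex polytopes. For such symmetric stress elements, with unit weight, the order is $\min\{(H/\delta)^3,\delta^{-3/2}\}$.

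**Keywords:** overlapping domain decomposition, small overlap, lower bounds, constant rank operators, symmetric stress elements.

## 1. Introduction

The cost of an overlapping Schwarz method grows with the overlap $\delta$, so thin overlaps are common in practice. It is therefore important to know exactly how the condition number $\kappa$ grows with $H/\delta$.

This question has been studied one equation at a time. The bound is $O(H/\delta)$ for second-order problems [11] and $O((H/\delta)^3)$ for fourth-order problems [4]. Brenner [5] showed that both rates are attained with standard coarse spaces. For almost incompressible elasticity, cubic upper bounds are given in [7, 10], and cubic growth is observed numerically in [6].

In $H(\mathrm{curl};\Omega)$ and $H(\mathrm{div};\Omega)$ the first bounds were quadratic [14, 23]. Liang, Xu and Zhang [17] reduced them to $O(H/\delta)$ on convex domains, and Oh and Zhang [18] treated general domains. Wang [25] analysed a Schwarz method for symmetric stresses in the plane, but we know of no sharp estimate for that problem.

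The result of [17] raises the question whether linear growth is common to all first-order operators and, if not, what determines the exponent. We consider the form $\eta(Du,Dv)_0+(u,v)_0$ with $\eta\ge1$, where $D$ is homogeneous of order $k$ with constant coefficients. For convex shape-regular subdomains we prove the following.

- On periodic domains, $O(1)$ coarse functions per subdomain can give scalability only if $D$ has constant rank. In that case $\kappa\le C(H/\delta)^{2\max\{k,m\}-1}$, where $m$ is the least order of a potential. No smaller exponent holds for all periodic cubes, subdomains and $\eta$ with a coarse space fixed in advance. In this sense the linear bound characterizes first-order operators with $m\le1$ (Theorem 3.1 and Corollary 3.2).
- Let $k=1$ and $m\ge1$, let $D$ satisfy the tangential condition (T) of Section 2, and let the subdomains have flat interfaces. Then the best order of $\kappa$, even among coarse spaces of dimension $O(H^{-n})$ fitted to the subdomains, is
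$$\min\{(H/\delta)^{2m-1},\ (\sqrt\eta/\delta)^{2-1/m}\}$$
(Theorem 3.3). Condition (T) holds for all planar first-order operators of constant rank and for the operators in Table 1. Every odd exponent occurs. The result holds on Lipschitz polytopes if the rank is constant over $\mathbb C$, and on convex polytopes it passes to finite elements with commuting interpolation (Theorem 4.1).
- Without (T), the exponent can depend on how the interfaces meet. For the divergence of trace-free symmetric matrices on a periodic cube, it is $5$ for cubes and at most $3$ for slabs (Theorem 3.7).

The upper bounds combine a regular decomposition, as in [18, 19], with the strip estimate of [11, 17]. The fractional exponent comes from splitting the potential at a third length scale between $\delta$ and $H$. Most of the work lies in the lower bounds. It is known that a robust method must decompose the kernel of $D$ [16]. We measure the cost of doing so with functionals that vanish on the coarse space and nearly vanish on every local space. These are built from moment identities for compactly supported fields, from a division estimate for entire functions, and from tangential traces of the potential.

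Section 2 introduces the model problems and the algebraic notions. Section 3 states and proves the main results. Section 4 treats finite elements, and Section 5 concludes.

## 2. Model problems and preliminaries

We write $\|\cdot\|_q$, $|\cdot|_q$ and $(\cdot,\cdot)_q$ for the norm, seminorm and inner product of $H^q$, with any number of components. Let $n\ge2$, and let $D=D(\partial)\ne0$ be a homogeneous operator of order $k\ge1$ with real constant coefficients, acting on $\mathbb R^M$-valued fields on $\mathbb R^n$. We consider two cases.

**(P)** $\Omega$ is a unit cube, in any orientation, with periodic boundary conditions. We set $\mathbb K=\mathbb R$, and $X^q$ is the periodic space $H^q$.

**(B)** $\Omega$ is a bounded Lipschitz polytope and $\mathbb K=\mathbb C$. For natural boundary conditions, $X^q=H^q(\Omega)$. For essential ones, $X^q=H^q_0(\Omega)$, fields are extended by zero, and $D$ is applied on $\mathbb R^n$.

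Fix $s\in\{0,\dots,k\}$. The model problem is to find $u\in V$ with $a(u,v)=(f,v)_0$ for all $v\in V$, where
$$V=\{u\in X^s: Du\in L^2\},\qquad a(u,v)=\eta(Du,Dv)_0+(u,v)_s,\qquad \eta\ge1. \tag{2.1}$$
We put $\|v\|_a^2=a(v,v)$. For $s=0$, $V$ is the graph space $H(D;\Omega)$. For $s=1$ and $D=\mathrm{div}$ with essential conditions, $a$ is equivalent to the form of almost incompressible elasticity. Constants hidden in $\lesssim$ and $\asymp$ are independent of $\eta$, of the fields, and of the lengths $H,\delta,L,h$ introduced later.

The operator $D$ has *constant rank* if the rank of $D(\xi)$ is the same for all $\xi\in\mathbb K^n\setminus\{0\}$. A *potential* is a real homogeneous operator $B$ with
$$\operatorname{im}B(\xi)=\ker D(\xi)\qquad\text{for all }\xi\in\mathbb K^n\setminus\{0\}.$$
A *null polynomial* is a real homogeneous vector polynomial $b$ with $D(\xi)b(\xi)\equiv0$. If the rank is a constant $r$, Cramer's rule gives null polynomials of degree $kr$ whose values span each $\ker D(\xi)$. Hence potentials exist; see also [20].

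We let $m$ be the least order of a potential, fix a potential $B$ of this order, and set
$$\mu=\max\{k,m+s\}.$$
Multiplication by monomials shows that $m$ is also the least integer such that the values of the null polynomials of degree at most $m$ span $\ker D(\xi)$ for every $\xi\neq0$.

By constant rank and homogeneity, for real $\xi\ne0$ every $y\in\mathbb C^M$ splits as
$$y=B(\xi)y_1+y_2,\qquad |y_1|\lesssim|\xi|^{-m}|y|,\qquad |y_2|\lesssim|\xi|^{-k}|D(\xi)y|. \tag{2.2}$$

The next lemma is known for the de Rham complex [9] and the complexes derived from it [2]. We include a proof, based on the method of Smith [22].

**Lemma 2.1.** *Let $D$ have constant rank. There is a finite-dimensional space $Z\subset V\cap\ker D$ such that every $u\in V$ can be written as $u=z+w+Bp$, with $z\in Z$, $w\in X^k$, $p\in X^{m+s}$ and*
$$\|w\|_k\lesssim\|Du\|_0,\qquad \|z\|_s+\|p\|_{m+s}\lesssim\|u\|_s+\|Du\|_0. \tag{2.3}$$

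*Proof.* In case (P), let $z$ be the mean of $u$ and apply (2.2) to the other Fourier coefficients. Case (B) takes three steps.

(1) Consider the ideal of polynomials $q$ such that $qI=BE+GD$ for some polynomial matrices $E,G$. Given a complex $\xi_0\ne0$, choose constant matrices $E,G$ such that $Y=BE+GD$ equals $I$ at $\xi_0$. We have $YB=B(EB)$, and the adjugate of $Y$ is a polynomial in $Y$ with scalar polynomial coefficients. So $\det Y$ belongs to the ideal, and it does not vanish at $\xi_0$. By the Nullstellensatz, for some $d\ge\max\{k,m\}$,
$$\xi^\alpha I=B(\xi)E_\alpha(\xi)+G_\alpha(\xi)D(\xi),\qquad|\alpha|=d.$$
We may take $E_\alpha$ and $G_\alpha$ real and homogeneous, of degrees $d-m$ and $d-k$.

(2) Cover $\overline\Omega$ by finitely many open sets $U_j$, with truncated cones $C_j$ such that $(U_j\cap\Omega)+C_j\subset\Omega$ and $(U_j\setminus\overline\Omega)-C_j\subset\mathbb R^n\setminus\overline\Omega$. Sobolev's integral representation reads $I=S_j+\sum_{|\alpha|=d}\partial^\alpha K_{j\alpha}$. Here $S_j$ is a smoothing convolution, the $K_{j\alpha}$ are convolutions of order $-d$, and all kernels are supported in a prescribed truncated cone.

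For natural conditions we use $-C_j$, so that values in $U_j\cap\Omega$ depend only on values in $\Omega$. For essential conditions we use $C_j$, so that values in $U_j\setminus\overline\Omega$ vanish. Insert the identity of step (1), multiply by a partition of unity $\chi_j$, and commute $\chi_j$ with $B$. This gives
$$u=BTu+T'Du+Ru, \tag{2.4}$$
where $T$, $T'$ and $R$ map $X^q$ boundedly into $X^{q+m}$, $X^{q+k}$ and $X^{q+1}$, respectively.

(3) Let $\mathcal N=V\cap\ker D$, a closed subspace of $X^s$. On $\mathcal N$ the operator $BT=I-R$ is Fredholm. So $\mathcal N=Z\oplus BT\mathcal N$ with $\dim Z<\infty$, which proves the lemma for $u\in\mathcal N$.

If $u\in V$ is orthogonal to $\mathcal N$ in $X^s$, then $\|u\|_s\le\|u-BTu\|_s\lesssim\|Du\|_0+\|Ru\|_s$. Since $R$ is compact, the usual contradiction argument gives $\|u\|_s\lesssim\|Du\|_0$. By (2.4), $w=(I-BT)^ku$ satisfies $\|w\|_k\lesssim\|Du\|_0$, and $u-w=Bp$ with $\|p\|_{m+s}\lesssim\|u\|_s$. $\square$

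For a unit vector $\nu$, write $\xi'=\xi-(\nu\cdot\xi)\nu$. For $k=1$ we will use the following *tangential condition* on a potential.

**(T)** For some $d\ge0$ and every unit $\nu$, there is a vector $\ell_\nu(\xi')$ of homogeneous polynomials of degree $d$ such that $b_\nu=B(\xi)^T\ell_\nu(\xi')$ depends only on $\xi'$. The coefficient norms of $\ell_\nu$ and $b_\nu$ lie between two positive constants independent of $\nu$.

Thus some tangential derivatives of $p$ can be read off from $Bp$. We say that $D$ satisfies (T) if one of its potentials does, and we then use that potential.

**Lemma 2.2.** *A potential satisfying (T) has the least possible order. If $n=2$, every first-order operator of constant rank with $m\ge1$ satisfies (T).*

*Proof.* Let the potential have order $m'$. As in (2.2), $|\ell_\nu\cdot y|\lesssim|\xi'|^{d+m'}|\xi|^{-m'}|y|$ for $y\in\ker D(\xi)$. If $B_1$ were a potential of lower order, the polynomial $B_1^T\ell_\nu$ would tend to zero as $\nu\cdot\xi\to\infty$, and so would vanish. Then $\ell_\nu$ would annihilate $\ker D(\xi)$, contradicting $b_\nu\ne0$.

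For $n=2$, bring the pencil $D(\xi)$ to Kronecker's canonical form [12]. By constant rank, only the right singular blocks have a kernel at any $\xi\ne0$. Up to signs, the kernel of a block of index $e$ is spanned by $(\xi_1^e,\xi_1^{e-1}\xi_2,\dots,\xi_2^e)$. Let $e_*$ be the largest index. These vectors, multiplied by all monomials of degree $e_*-e$, form a potential. Let $\tau\perp\nu$ be a unit vector. Take for $\ell_\nu$ the constant vector, supported in one largest block, whose product with the kernel vector of that block is $(\tau\cdot\xi)^{e_*}$. $\square$

Table 1 lists further operators satisfying (T). Here $\nu,\tau,\tau'$ are orthonormal, matrix operators act by rows, and $n=3$ except in the last line. Each pair is equivariant under $SL(n,\mathbb C)$, so the potential property over $\mathbb C$ need only be checked at $\xi=e_n$.

| $D$ | $B$ | $\ell_\nu$ | $m$ |
|---|---|---|---|
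| curl of vectors | grad | $\tau$ | 1 |
| div of vectors | curl | $\nu$ | 1 |
| sym curl of trace-free matrices | dev grad | $\tau\otimes\tau'$ | 1 |
| div of trace-free matrices | curl of symmetric matrices | $\tau\otimes\nu$ | 1 |
| curl of symmetric matrices | Hessian | $\tau\otimes\tau$ | 2 |
| div of symmetric matrices | $\mathrm{curl}(\mathrm{curl}\,\cdot)^T$ of symmetric matrices | $\nu\otimes\nu$ | 2 |
| div of symmetric $j$-tensors | symmetric products of $j$ vectors $\xi_ae_b-\xi_be_a$ | $\nu^{\otimes j}$ | $j$ |

*Table 1. Operators satisfying (T).*

## 3. Overlapping Schwarz methods in $H(D;\Omega)$

Fix $\rho>0$ and let $0<\delta\le H\le1/4$.

**Assumption 1.** $\Omega$ is partitioned into $N$ convex subdomains $\Omega_i$. Each has diameter at most $H$ and contains a ball of radius $\rho H$.

Then $N\asymp H^{-n}$. Let $\Omega_i'=\{x\in\Omega:\operatorname{dist}(x,\Omega_i)<\delta\}$, and let $V_i$ consist of the fields in $V$ that vanish outside $\Omega_i'$. In case (P) we also regard these as compactly supported fields on $\mathbb R^n$. Given a finite-dimensional coarse space $V_0\subset V$, the preconditioned operator is
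$$P=\sum_{i=0}^NP_i,$$
where $P_i$ is the $a$-orthogonal projection onto $V_i$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the ends of its spectrum, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. The colouring argument [24, Chapter 2] gives $1\le\lambda_{\max}\lesssim1$, so $\kappa\asymp1/\lambda_{\min}$.

Let $S_L$ be the span of the tensor-product B-splines of degree $\mu+2$ on a uniform grid of size $1/\lceil1/L\rceil$. For essential conditions we keep only those supported in $\overline\Omega$. Standard quasi-interpolation, applied after extension to $\mathbb R^n$ in case (B), gives $I_Lv\in S_L$ with
$$\sum_{j=0}^qL^{j-q}|v-I_Lv|_j+L\|I_Lv\|_{q+1}\lesssim\|v\|_q,\qquad v\in X^q,\quad 0\le q\le\mu. \tag{3.1}$$
With $S_H$ taken componentwise, our coarse space is
$$V_H=Z+S_H+BS_H,\qquad\dim V_H\lesssim N.$$
It does not depend on the subdomains, on $\delta$ or on $\eta$. We state the main results now and prove them after two lemmas.

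**Theorem 3.1.** *Let Assumption 1 hold.*

*(a) In case (P) or (B), if $D$ has constant rank and $V_0=V_H$, then $\kappa\lesssim(H/\delta)^{2\mu-1}$.*

*(b) In case (P), let $D$ have constant rank. There is an orientation of the cube for which the following holds. Let $1/H$ be an integer, let $V_0$ lie in the span of the $H\mathbb Z^n$-translates of $J$ fields, and let the subdomains be the cubes of side $H/(J+n)$. Then*
$$\kappa\ge c_J\min\{(H/\delta)^{2\mu-1},\ \eta H^{2(s-k)}\}.$$

*(c) In case (P), let $s=0$ and suppose that $D$ does not have constant rank. For each fixed $J$, $\kappa\to\infty$ as $H\to0$, uniformly over $\delta$, $\eta$, the subdomains, and all $V_0$ with $\dim V_0\le JN$.*

Call $\gamma$ *admissible* if every periodic unit cube has coarse spaces $V_0(H)$ of dimension $O(H^{-n})$ such that $\kappa\le C(\rho)(H/\delta)^\gamma$ for all $\rho,\delta,\eta$ and all subdomains satisfying Assumption 1.

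**Corollary 3.2.** *Let $s=0$. Then $\gamma$ is admissible if and only if $D$ has constant real rank and $\gamma\ge2\max\{k,m\}-1$. In particular, $\gamma=1$ is admissible if and only if $k=1$ and $D$ has a potential of order at most one.*

*Proof.* Sufficiency is (a), and (c) forces constant rank. For the exponent, fix $H$, apply (b) with $J=\dim V_0(H)$, and let $\eta\to\infty$ and then $\delta\to0$. $\square$

In (b) the subdomains are chosen after the coarse space. For first-order operators we can reverse this order when there are enough flat interfaces.

**Assumption 2.** There are at least $\rho N$ disjoint balls of radius $\rho H$, each cut by a hyperplane through its centre into halves that lie in two different subdomains. In case (B), these subdomains are at distance more than $H$ from $\partial\Omega$.

For small $H$ and a suitable $\rho$, both assumptions hold for the elements of a shape-regular, quasi-uniform coarse mesh, which is the setting of [17]. For $k=1$ and $m\ge1$, put
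$$\Phi=\begin{cases}\min\{(H/\delta)^{2m-1},\ (\sqrt\eta/\delta)^{2-1/m}\},&s=0,\\ \min\{(H/\delta)^{2m+1},\ \eta H/\delta\},&s=1.\end{cases}$$

**Theorem 3.3.** *In case (P) or (B), let $D$ have constant rank, with $k=1$ and $m\ge1$, and let Assumption 1 hold.*

*(a) If $V_0=V_H$, then $\kappa\lesssim\Phi$.*

*(b) If also (T) and Assumption 2 hold, then $\kappa\ge c_J\Phi$ for every $V_0$ with $\dim V_0\le JN$.*

**Remark 3.1.** The lower bounds persist for other symmetric local and coarse solvers. Let $T=\sum_iT_i$, where $T_i$ is $a$-symmetric and positive semidefinite with range in $V_i$. Then $T_i=P_iT_iP_i\le\lambda_{\max}(T)P_i$, so $\kappa(T)\ge1/\lambda_{\min}(P)$.

We now turn to the proofs. Choose a smooth partition of unity $\{\theta_i\}$ on $\Omega$ such that $\theta_i=0$ outside $\Omega_i'$ and $|\nabla^j\theta_i|\lesssim\delta^{-j}$. The first lemma is a variant of [24, Lemma 3.10] and [17, Lemma 3.3] with a free length $L$.

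**Lemma 3.4.** *For $\delta\le L\le H$, $q\ge1$ and $v\in X^q$,*
$$\sum_{i=1}^N\|\theta_iv\|_q^2\lesssim(L/\delta)^{2q-1}\sum_{j=0}^qL^{2(j-q)}|v|_j^2 .$$

*Proof.* All derivatives of the $\theta_i$ vanish outside the union $\Gamma$ of the strips $\{x\in\Omega_i:\operatorname{dist}(x,\partial\Omega_i)<\delta\}$. We claim that
$$\|g\|_{0,\Gamma}^2\lesssim\delta\big(H^{-1}\|g\|_0^2+\|g\|_0|g|_1\big)\lesssim\delta\big(L^{-1}\|g\|_0^2+L|g|_1^2\big).$$
This is trivial for $\delta\ge\rho H/2$. Otherwise, put the origin at the centre of the ball in $\Omega_i$. The strip is covered by the surfaces $t\,\partial\Omega_i$ with $1-\delta/(\rho H)\le t\le1$, and we integrate the multiplicative trace inequality over $t$.

By Leibniz' rule and finite overlap, $\sum_i\|\theta_iv\|_q^2\lesssim\|v\|_q^2+\sum_{j<q}\delta^{2(j-q)}\|\nabla^jv\|_{0,\Gamma}^2$. Apply the claim to $g=\nabla^jv$. $\square$

For a functional $F$ and a subspace $U\subset V$, let $\|F\|_U$ be the supremum of $|F(v)|$ over $v\in U$ with $\|v\|_a\le1$.

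**Lemma 3.5.** *If $F\ne0$ is bounded and vanishes on $V_0$, then $\lambda_{\min}\le\sum_{i=1}^N\|F\|_{V_i}^2/\|F\|_V^2$.*

*Proof.* Let $F=a(u,\cdot)$. Then $\|P_iu\|_a=\|F\|_{V_i}$ and $a(Pu,u)=\sum_i\|P_iu\|_a^2$. $\square$

**Theorem 3.6.** *Under the hypotheses of Theorem 3.1(a), every $u\in V$ is a sum $\sum_{i=0}^Nu_i$ with $u_i\in V_i$ and*
$$\sum_{i=0}^N\|u_i\|_a^2\lesssim(H/\delta)^{2\mu-1}\|u\|_a^2 .$$
*If $k=1$ and $m\ge1$, the factor can be replaced by $\Phi$.*

*Proof.* (1) With $u=z+w+Bp$ from Lemma 2.1, set
$$u_0=z+I_Hw+BI_Hp,\qquad u_i=\theta_i(w-I_Hw)+B\big(\theta_i(p-I_Hp)\big). \tag{3.2}$$
Since $DB=0$, estimates (2.3) and (3.1) give $\|u_0\|_a\lesssim\|u\|_a$, and
$$\|u_i\|_a^2\lesssim\eta\|\theta_i(w-I_Hw)\|_k^2+\|\theta_i(p-I_Hp)\|_{m+s}^2 .$$
Apply Lemma 3.4 with $L=H$, and then (3.1). If $m+s=0$, finite overlap suffices for the last term. The sum over $i$ is at most a constant times $(H/\delta)^{2\mu-1}(\eta\|w\|_k^2+\|p\|_{m+s}^2)$, and (2.3) gives the first claim.

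(2) Let $k=1$, $s=0$ and $L=\delta(\sqrt\eta/\delta)^{1/m}$. If $L\ge H$, step (1) gives the factor $\Phi$. Otherwise $\delta\le L<H$ and $\Phi=(L/\delta)^{2m-1}=\eta/(L\delta)$. Put $g=BI_Lp$ and
$$u_0=z+I_Hw,\qquad u_i=\theta_i(w-I_Hw)+\theta_ig+B\big(\theta_i(p-I_Lp)\big). \tag{3.3}$$
By (3.1), $\|g\|_0+L|g|_1\lesssim\|p\|_m$. By Lemma 3.4, the three terms of $u_i$ contribute at most constant multiples of
$$\frac H\delta\,\eta\|w\|_1^2,\qquad\frac{\eta}{L\delta}\|p\|_m^2,\qquad\Big(\frac L\delta\Big)^{2m-1}\|p\|_m^2 .$$
Since $H/\delta\le\Phi$, each is $\lesssim\Phi\|u\|_a^2$.

(3) If $k=s=1$, the choice $u_0=I_Hu$, $u_i=\theta_i(u-I_Hu)$ gives the alternative factor $\eta H/\delta$. $\square$

By [24, Lemma 2.5], this proves Theorems 3.1(a) and 3.3(a). In the proofs of the lower bounds, constants may depend on $J$.

**Proof of Theorem 3.1(b).** Let $K=J+n$. Since $\kappa\ge1$, we may assume $\delta\le H/K$.

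For $q\ge1$, consider the $1$-periodic splines $G$ of degree $q-1$ with mean zero and simple knots at $K^{-1}\mathbb Z$. They form a space of dimension $K-1>J$. Put $g(x)=G(x_n/H)$. The functionals $F$ below are linear in $G$ and invariant under translations by $H\mathbb Z^n$. We can therefore choose $G$ with $\|G\|_{L^2(0,1)}=1$ and $F=0$ on $V_0$.

On $\Omega_i$, $g$ equals a polynomial $g_i(x_n)$. Within $\Omega_i'$, the difference $g-g_i$ is supported in the two layers of thickness $\delta$ above and below $\Omega_i$, where it is $O((\delta/H)^{q-1})$. Hence
$$\|g-g_i\|_{0,\Omega_i'}^2\lesssim H^n(\delta/H)^{2q-1}. \tag{3.4}$$

(1) Suppose $\mu=k$, and take $q=k$. By constant rank, there is $y$ such that $y'=D(e_n)y$ has unit length. Let $F(v)=(gy',Dv)_0$. For $v\in V_i$, integration by parts gives $(g_iy',Dv)_0=0$. So (3.4) yields $\sum_i\|F\|_{V_i}^2\lesssim\eta^{-1}(\delta/H)^{2k-1}$.

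Let $G_k$ be a periodic $k$-th primitive of $G$ with mean zero, and let $u=H^kG_k(x_n/H)y$. Then $F(u)=1$ and $\|u\|_a^2\lesssim\eta$. Lemma 3.5 gives $\lambda_{\min}\lesssim(\delta/H)^{2k-1}$.

(2) Suppose $\mu=m+s>k$, so that $m\ge1$, and take $q=m$. By the minimality of $m$, there are unit vectors $\nu$ and $y\in\ker D(\nu)$ such that $y\cdot b(\nu)=0$ for all null polynomials $b$ of degree less than $m$. Orient the cube so that $\nu=e_n$, and let $F(v)=(gy,v)_0$.

Equip vector polynomials with the Fischer inner product $\langle b_1,b_2\rangle=(b_1(\partial)\cdot b_2)(0)$. The adjoint of multiplication by $D(\xi)$ is $D(\partial)^T$. So a homogeneous polynomial of degree $j$ lies in the range of $D(\partial)^T$ exactly when it is orthogonal to the null polynomials of degree $j$. For $j<m$ and each such null polynomial $b$,
$$\langle b,x_n^jy\rangle=j!\,y\cdot b(e_n)=0 .$$
After translation and scaling, $g_iy=D(\partial)^T\Psi_i$ for a polynomial $\Psi_i$ with $|\Psi_i|\lesssim H^k$ on $\Omega_i'$.

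For $v\in V_i$ it follows that $|(g_iy,v)_0|\lesssim H^{k+n/2}\|Dv\|_0$. Moreover, $v$ vanishes beyond the two layers, so its $L^2$ norm on them is $\lesssim\delta^s|v|_s$. With (3.4), we obtain
$$\sum_i\|F\|_{V_i}^2\lesssim(\delta/H)^{2m-1}\delta^{2s}+H^{2k}/\eta .$$
Mollify $G$ at a fixed scale to get $\tilde G$ with $\int_0^1G\tilde G\ge1/2$. The field $u=\tilde G(x_n/H)y$ satisfies $Du=0$, $F(u)\ge1/2$ and $\|u\|_a\lesssim H^{-s}$. Lemma 3.5 gives $\lambda_{\min}\lesssim(\delta/H)^{2\mu-1}+H^{2(k-s)}/\eta$. $\square$

**Proof of Theorem 3.1(c).** We complexify all spaces. Let $r$ be the maximal rank of $D(\xi)$, and let $\nu$ be a real unit vector at which the rank is smaller. With $Q$ ranging over the $r\times r$ minors of $D$, set
$$\widetilde Q(\zeta)=\max_Q\ \max_{z\in\mathbb C^n,\,|z|\le1}|Q(\zeta+z)|,\qquad\zeta\in\mathbb R^n .$$
Some derivative of some $Q$ is a nonzero constant, so $\widetilde Q\gtrsim1$.

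Let $\Lambda=\sqrt\eta\,H^{-k}$. Let $\mathcal U$ be the set of fields supported in $\{|x|\le2\}$ with $\|v\|_0^2+\Lambda^2\|Dv\|_0^2\le1$. For $x_i\in\Omega_i$, the map $v\mapsto H^{n/2}v(x_i+H\,\cdot)$ takes the unit ball of $V_i$ into $\mathcal U$.

(1) For $v_1,\dots,v_M\in\mathcal U$, consider the entire function $f=\det(\hat v_1,\dots,\hat v_M)$. A minor $Q$ is, up to sign, the determinant of a matrix made of $r$ rows of $D$ and $M-r$ rows of $I$. Thus $Qf$ is, up to a unimodular factor, a determinant with $r$ rows taken from the $\widehat{Dv_j}$ and $M-r$ rows taken from the $\hat v_j$. Consequently $|Qf|\lesssim\Lambda^{-r}$ at all points with imaginary part of length at most $1$.

We divide by $Q$ in the classical way [15, Section 7.3]. Choose $Q$ and $z$ attaining $\widetilde Q(\zeta)$. The polynomial $t\mapsto Q(\zeta+tz)$ has at most $kr$ zeros. Some circle about $0$ with radius in $[1/2,1]$ stays a fixed distance from all of them, and factorization gives $|Q(\zeta+tz)|\gtrsim\widetilde Q(\zeta)$ on that circle. By the maximum principle,
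$$|f(\zeta)|\lesssim\Lambda^{-r}/\widetilde Q(\zeta). \tag{3.5}$$

(2) Fix $0<\varepsilon<1/2$, and let $\mathcal C$ be the $\varepsilon$-neighbourhood of the segment from $0$ to $\varepsilon^{-n}\nu$. Its volume is $\gtrsim1/\varepsilon$. Every $Q$ vanishes on the segment, so Cauchy's estimates give $|Q|\lesssim\varepsilon\widetilde Q$ on $\mathcal C$. Put $A(\zeta)=I+\Lambda^2D(\zeta)^TD(\zeta)$. By the Cauchy–Binet formula,
$$\det A(\zeta)^{1/2}\lesssim\Lambda^r\varepsilon\widetilde Q(\zeta)+C_\varepsilon\Lambda^{r-1},\qquad\zeta\in\mathcal C .$$
Since $\Lambda\ge H^{-k}$, (3.5) shows that for small $H$ any $M$ vectors of the set $\{A(\zeta)^{1/2}\hat v(\zeta):v\in\mathcal U\}$ have determinant $O(\varepsilon)$.

Choose $M$ vectors in the closure of this set successively, each as far as possible from the span of its predecessors. These distances do not increase, and their product is $O(\varepsilon)$. Hence there is a unit vector $y_\zeta$ with
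$$|y_\zeta^*A(\zeta)^{1/2}\hat v(\zeta)|\lesssim\varepsilon^{1/M}\qquad\text{for all }v\in\mathcal U. \tag{3.6}$$

(3) For $\zeta\in\mathcal C\cap2\pi H\mathbb Z^n$, the periodic fields $u_\zeta=A(\zeta)^{-1/2}y_\zeta e^{i\zeta\cdot x/H}$ are $a$-orthonormal. By (3.6) and scaling, $\|P_iu_\zeta\|_a^2\lesssim H^n\varepsilon^{2/M}$ for $i\ge1$.

For small $H$ there are $\gtrsim N/\varepsilon$ such fields, whereas $\sum_\zeta\|P_0u_\zeta\|_a^2\le\dim V_0\le JN$. So one of them satisfies $\|P_0u_\zeta\|_a^2\lesssim\varepsilon$. Therefore $\lambda_{\min}\lesssim\varepsilon^{2/M}+\varepsilon$ for all small $H$, and $\varepsilon$ is arbitrary. $\square$

**Proof of Theorem 3.3(b).** Let $4\delta\le L\le c_0H$, where $c_0\le\rho/4$ is small in terms of $J$.

(1) In each ball of Assumption 2, use coordinates $(x',x_n)$ in which the interface is $x_n=0$, and write $\ell,b$ for the corresponding $\ell_\nu,b_\nu$. Choose $\gtrsim(H/L)^{n-1}$ points $x_j$ on the interface such that the balls of radius $L$ about them are disjoint and lie in the concentric ball of radius $\rho H/2$. If $c_0$ is small, the total number of points exceeds $JN$.

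Fix $0\ne\chi\in C_c^\infty(\{|x'|<1/2\})$, and $\psi\in C_c^\infty(-1,1)$ with integral $1$. Define, in the sense of distributions,
$$F(v)=\sum_j\gamma_jL^d\int\chi\Big(\frac{x'-x_j'}L\Big)\,\frac1\delta\psi\Big(\frac{x_n}\delta\Big)\,\ell(\partial')\cdot v\,dx. \tag{3.7}$$
We can choose the $\gamma_j$ so that $\sum_j\gamma_j^2=1$ and $F=0$ on $V_0$.

(2) Let $F_*$ be the part of $F$ belonging to one ball, and let $\gamma_*^2$ be the corresponding part of $\sum_j\gamma_j^2$. Then $F_*$ vanishes on all local spaces except those of the two adjacent subdomains. By symmetry, consider the upper one, $\Omega_i$. By convexity it lies in $\{x_n>0\}$. So every $v\in V_i$ is a compactly supported field on $\mathbb R^n$ that vanishes for $x_n<-\delta$.

Choose $\psi^-\in C_c^\infty(-2,-1)$ with the same moments as $\psi$ up to order $m$. Replacing $\psi$ by $\omega=\psi-\psi^-$ does not change $F_*(v)$. Since $\hat\omega(t)=O(|t|^{m+1})$,
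$$\int|\hat\omega(\delta\xi_n)|^2|\xi_n|^{-2q}\,d\xi_n\lesssim\delta^{2q-1},\qquad0\le q\le m+1. \tag{3.8}$$
Let $\chi_*$ be the sum of the functions $\gamma_j\chi((\cdot-x_j')/L)$ belonging to this ball. Their supports are disjoint, so for each integer $q\geq 0$,
$$\int(L|\xi'|)^{2q}|\hat\chi_*(\xi')|^2d\xi'\lesssim L^{n-1}\gamma_*^2. \tag{3.9}$$
By (2.2) and (T),
$$|\ell(\xi')\cdot\hat v|\lesssim|\xi'|^{d+m}|\xi_n|^{-m-s}\,|\xi|^s|\hat v|+|\xi'|^d|\xi_n|^{-1}|\widehat{Dv}| .$$
Plancherel's theorem, the Cauchy–Schwarz inequality, (3.8) and (3.9) now give
$$|F_*(v)|^2\lesssim L^{n-1}\gamma_*^2\big(L^{-2m}\delta^{2(m+s)-1}|v|_s^2+\delta\|Dv\|_0^2\big).$$
Each subdomain contains boundedly many of the half-balls. Therefore
$$\sum_i\|F\|_{V_i}^2\lesssim L^{n-1}\big(L^{-2m}\delta^{2(m+s)-1}+\delta/\eta\big). \tag{3.10}$$

(3) By (T) and equivalence of norms on polynomials, $\|b(-\partial')\chi\|_0\asymp1$. Let $\varphi_1\in C_c^\infty(-1/2,1/2)$ equal $1$ on $[-1/4,1/4]$. In the coordinates of each ball, put
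$$\varphi(x)=\varphi_1(x_n)\frac{b(-\partial')\chi(x')}{\|b(-\partial')\chi\|_0^2},\qquad u=\sum_j\gamma_j\,(B\varphi)\Big(\frac{x-x_j}L\Big). \tag{3.11}$$
Then $Du=0$, $F(u)=L^{n-1}$ and $\|u\|_a^2\lesssim L^{n-2s}$. By (3.10) and Lemma 3.5,
$$\lambda_{\min}\lesssim(\delta/L)^{2(m+s)-1}+L^{1-2s}\delta/\eta. \tag{3.12}$$

(4) For $s=1$, take $L=c_0H$. For $s=0$, take $L=\min\{c_0H,\delta(\sqrt\eta/\delta)^{1/m}\}$, so that the first term in (3.12) dominates the second. In both cases $\lambda_{\min}\lesssim1/\Phi$. If this choice violates $4\delta\le L$, then $\Phi\lesssim1$ and there is nothing to prove. $\square$

We finish this section with an operator for which the edges of the partition matter. Let $D$ be the divergence of trace-free symmetric $3\times3$ matrices, and let $\mathrm{cott}$ be the linearized Cotton operator. It is formally self-adjoint, has order three, and is a potential for $D$. We use the following result of Arnold and Hu [2]: on a cube, for every real $q$, the complex
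$$H^q\xrightarrow{\ \mathrm{dev\,sym\,grad}\ }H^{q-1}\xrightarrow{\ \mathrm{cott}\ }H^{q-4}\xrightarrow{\ \mathrm{div}\ }H^{q-5}\to0 \tag{3.13}$$
is exact. The two middle spaces consist of trace-free symmetric matrices, and the outer ones of vectors.

**Theorem 3.7.** *For this $D$, consider case (P) with $s=0$. Fix an integer $K\ge8$ and let $\delta\le1/(2K)$. Constants may depend on $K$.*

*(a) For the partition into cubes of side $1/K$, every $V_0$ with $\dim V_0\le J$ gives $\kappa\ge c_J\min\{\delta^{-5},\eta\}$.*

*(b) For the partition into slabs $j/K<x_3<(j+1)/K$, the coarse space of constants gives $\kappa\lesssim\delta^{-3}$, uniformly in $\eta$.*

*Proof.* (a) Let $\Xi$ be the sum of the unit point masses on $K^{-1}\mathbb Z$. For an integer $t\ge1$, let $f_t$ be the periodic solution of $f_t''-(2\pi t)^2f_t=\Xi$, and put $g=f_t(x_2)\cos2\pi tx_3$. Let $\sigma^{(1)}$ be the symmetric matrix with vanishing first row and
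$$(\sigma^{(1)}_{22},\sigma^{(1)}_{23},\sigma^{(1)}_{33})=\Xi(x_1)\,(\partial_3^2g,\,-\partial_2\partial_3g,\,\partial_2^2g).$$
It is divergence-free, with trace $\Xi(x_1)\Xi(x_2)\cos2\pi tx_3$. Define $\sigma^{(2)}$ by exchanging the indices $1$ and $2$. In $\sigma_t=\sigma^{(1)}-\sigma^{(2)}$, the traces cancel, and so do the masses on the edges. Thus $\sigma_t$ is a trace-free, divergence-free measure of mean zero, with bounded density on the vertical interfaces. The $\sigma_t$ are linearly independent.

Let $\mathrm{cott}^+:L^2\to H^3$ be the Fourier multiplier given by the pseudoinverse of the symbol. Choose a normalized combination $\sigma$ of $\sigma_1,\dots,\sigma_{J+1}$ such that $F(v)=\langle\sigma,\mathrm{cott}^+v\rangle$ vanishes on $V_0$. Each $\hat\sigma(\xi)$ lies in the range of the self-adjoint symbol of $\mathrm{cott}$, so $F(\mathrm{cott}\,p)=\langle\sigma,p\rangle$. Testing with smooth $p$, and using the compactness of the set of normalized $\sigma$, we get $\|F\|_V\gtrsim1$.

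A field $v\in V_i$ is supported in the concentric cube $Q_i$ of side $1/K+2\delta$, and $\mathrm{div}\,v$ is orthogonal to the kernel of $\mathrm{dev\,sym\,grad}$. The duals of (3.13) for $q=0$ and $q=1$ give $v=w+\mathrm{cott}\,p$, with $w\in H_0^1(Q_i)$, $p\in H_0^3(Q_i)$ and
$$\|w\|_1\lesssim\|\mathrm{div}\,v\|_0,\qquad\|p\|_3\lesssim\|v\|_a.$$
Every interface meeting $Q_i$ is at distance $\delta$ from a face of $Q_i$, so Taylor's formula gives $|\langle\sigma,p\rangle|\lesssim\delta^{5/2}\|p\|_3$. Hence $\|F\|_{V_i}^2\lesssim\delta^5+1/\eta$, and Lemma 3.5 applies.

(b) As in Lemma 2.1, write $u=z+w+u'$, where $z$ is constant, $\|w\|_1\lesssim\|Du\|_0$, and $u'\in\ker D$ has mean zero. The cutoffs $\theta_i$ now depend only on $x_3$. Lemma 3.4 holds with $L=1/K$, by the trace inequality on planes. So the splitting $\theta_iw$ costs a factor $O(\delta^{-1})$.

Expand $u'$ in a Fourier series in $(x_1,x_2)$. The mode $\xi'=0$ has vanishing third column, so it stays in $\ker D$ after multiplication by $\theta_i$. For $\xi'\ne0$, rotate so that $\xi=(|\xi'|,0,\xi_3)$, and put $\tau=(\xi_3,0,-|\xi'|)$. Then $\ker D(\xi)$ has the orthogonal basis
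$$b_1=\tau\otimes e_2+e_2\otimes\tau,\qquad b_2=\tau\otimes\tau-|\tau|^2e_2\otimes e_2,\qquad|b_j|=\sqrt2\,|\xi|^j .$$
The mode therefore equals $b_1(-i\partial)p_1+b_2(-i\partial)p_2$, with $\|p_j\|_j$ bounded by a constant times its $L^2$ norm. The $b_j$ are polynomials in $\xi_3$. So the fields $b_j(-i\partial)(\theta_ip_j)$ lie in $\ker D$ and are supported in the enlarged slabs. By Lemma 3.4 they cost a factor $O(\delta^{1-2j})$, uniformly in $\xi'$. Sum over the orthogonal modes and take real parts. $\square$

## 4. Extension to finite element spaces

We now consider case (B) with $\Omega$ convex, $k=1$, $s=0$ and $m\ge1$. Let $\mathcal T_h$ be a shape-regular, quasi-uniform simplicial mesh with maximal diameter $h$.

**Assumption 3.** The spaces $V_h\subset V$ and $W_h\supset DV_h$ consist of piecewise polynomials of bounded degree on $\mathcal T_h$ or on its Alfeld split, and have the following properties.

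1. Each degree of freedom is the mean of $q\cdot v$ over a subsimplex $f$ of $\mathcal T_h$, of any dimension, where $|q|\le1$ and $q\cdot v$ is single-valued on $f$ for $v$ in the space.
2. The corresponding basis functions are uniformly bounded and are supported in the elements containing $f$.
3. The canonical interpolants satisfy $D\Pi_hv=\Pi_h'Dv$ for $v\in C^1$, and $\Pi_h$ reproduces constants elementwise.

For essential conditions, $V_h$ is the subspace on which the boundary degrees of freedom vanish.

The Nédélec and Raviart–Thomas elements satisfy this assumption. For symmetric stresses, so do the Arnold–Winther elements [3] and the Johnson–Mercier–Křížek element [13]. For the latter, $W_h$ consists of the piecewise constants on the Alfeld split, with moments against linear fields as degrees of freedom.

On a convex domain, dilation and mollification show that smooth fields, compactly supported in the essential case, are dense in $V\cap\ker D$. We may thus choose $Z$ to consist of such fields. Then $V_H\subset C^1(\overline\Omega)$ and $\Pi_hV_H\subset V_h$. Let $\kappa_h$ be the condition number of the Schwarz operator on $V_h$ with local spaces $V_h\cap V_i$.

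**Theorem 4.1.** *In this setting, let $D$ have constant rank, let Assumptions 1 and 3 hold, and let $4h\le\delta\le H$.*

*(a) With the coarse space $\Pi_hV_H$, we have $\kappa_h\lesssim\Phi$.*

*(b) If also (T) and Assumption 2 hold, then $\kappa_h\ge c_J\Phi$ for every coarse subspace of $V_h$ of dimension at most $JN$.*

*Proof.* We use the smoothed interpolation of [1, 8, 21].

(1) Put the origin inside $\Omega$, let $\phi$ be a mollifier supported in the unit ball, and set
$$R_\varepsilon v(x)=\int\phi(y)\,v(tx+\varepsilon hy)\,dy,\qquad Q_h=\Pi_hR_\varepsilon .$$
For natural conditions take $t=1-C_\Omega\varepsilon h$, so that only values in $\Omega$ are used. For essential conditions take $t=1+C_\Omega\varepsilon h$, so that $R_\varepsilon v$ vanishes near $\partial\Omega$. In both cases $DQ_h=t\,\Pi_h'R_\varepsilon D$.

On an element, $|R_\varepsilon v|$ is at most $C(\varepsilon h)^{-n/2}$ times the $L^2$ norm of $v$ on the surrounding patch. Hence $\|Q_hv\|_a\le C_\varepsilon\|v\|_a$ for $v\in V$. For small $\varepsilon$, $Q_h$ enlarges supports by less than $2h$.

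(2) We claim that
$$\|v-Q_hv\|_a\lesssim\varepsilon\|v\|_a\qquad\text{for }v\in V_h. \tag{4.1}$$
Consider a degree of freedom on $f$, where $f\not\subset\partial\Omega$ in the essential case. For $x\in f$ outside a set of relative measure $O(\varepsilon)$, the value $R_\varepsilon v(x)$ involves only polynomial pieces containing $x$. There, single-valuedness and an inverse estimate bound $|q\cdot(R_\varepsilon v-v)|$ by $C\varepsilon$ times the maximum of $|v|$ on the patch. The exceptional set contributes the same order to the mean. In the essential case, the boundary degrees of freedom of both $v$ and $R_\varepsilon v$ vanish. This gives $\|v-Q_hv\|_0\lesssim\varepsilon\|v\|_0$.

The same argument applies to $Dv\in W_h$. In the essential case its boundary degrees of freedom vanish, because those of $DQ_hv$ do and $Q_hv\to v$ in $V_h$ as $\varepsilon\to0$. This proves (4.1).

(3) Decompose $u\in V_h$ by Theorem 3.6 with overlap $\delta/2$, so that $Q_hu_i\in V_h\cap V_i$ for $i\ge1$. In (3.2) and (3.3), both $u_0$ and $Du_0=DI_Hw$ are $C^1$. The mean value theorem and inverse estimates for splines give
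$$\|Q_hu_0-\Pi_hu_0\|_a\lesssim\varepsilon(h/H)\|u\|_a .$$
With (4.1), we can fix $\varepsilon$ so that
$$\Big\|u-\Pi_hu_0-\sum_{i=1}^NQ_hu_i\Big\|_a\le\tfrac12\|u\|_a,\qquad\|\Pi_hu_0\|_a^2+\sum_{i=1}^N\|Q_hu_i\|_a^2\lesssim\Phi\|u\|_a^2 .$$
Repeat the construction for the remainder and sum the geometric series. This gives an exact stable decomposition in $V_h$ and proves (a).

(4) For (b), choose $F$ as in (3.7), vanishing on the given coarse space, and restrict it to $V_h$. Estimate (3.10) still holds. For the field $u$ in (3.11), we have $D\Pi_hu=0$ and $\|u-\Pi_hu\|_0\lesssim(h/L)L^{n/2}$. Integration by parts in (3.7) gives $|F(v)|\lesssim L^{(n-1)/2}\delta^{-1/2}\|v\|_0$. Since $h\le\delta$,
$$|F(u-\Pi_hu)|\lesssim L^{n-1}(\delta/L)^{1/2}.$$
If $\delta/L$ is small, then $F(\Pi_hu)\ge L^{n-1}/2$, and (3.12) follows for the discrete operator. Choose $L$ as before. If $\delta/L$ is not small, then $\Phi\lesssim1$. $\square$

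In particular, for the symmetric stress elements above, with $\eta=1$ and Assumptions 1 and 2, the coarse space $\Pi_hV_H$ gives
$$\kappa_h\asymp\begin{cases}(H/\delta)^3,&\delta\ge H^2,\\ \delta^{-3/2},&\delta\le H^2.\end{cases}$$
No coarse space with boundedly many functions per subdomain improves this order.

## 5. Conclusions

The linear bound of [17] reflects the fact that the curl and the divergence have first-order potentials. On periodic domains, constant rank decides whether a scalable two-level method exists, and the least admissible exponent is $2\max\{k,m\}-1$. For first-order operators with $m\geq1$ satisfying (T), and for flat interfaces, the order $\Phi$ is optimal among all coarse spaces of dimension $O(N)$. For higher-order operators, and for first-order operators without (T), we have not determined in general how much can be gained by fitting the coarse space to the subdomains. Theorem 3.7 shows that the junctions of the partition can enter the answer.

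## References

[1] D. N. Arnold, R. S. Falk and R. Winther. Finite element exterior calculus, homological techniques, and applications. *Acta Numer.*, 15:1–155, 2006.

[2] D. N. Arnold and K. Hu. Complexes from complexes. *Found. Comput. Math.*, 21:1739–1774, 2021.

[3] D. N. Arnold and R. Winther. Mixed finite elements for elasticity. *Numer. Math.*, 92:401–419, 2002.

[4] S. C. Brenner. A two-level additive Schwarz preconditioner for nonconforming plate elements. *Numer. Math.*, 72:419–447, 1996.

[5] S. C. Brenner. Lower bounds for two-level additive Schwarz preconditioners with small overlap. *SIAM J. Sci. Comput.*, 21:1657–1669, 2000.

[6] M. Cai and L. F. Pavarino. Hybrid and multiplicative overlapping Schwarz algorithms with standard coarse spaces for mixed linear elasticity and Stokes problems. arXiv:1512.04569.

[7] M. Cai, L. F. Pavarino and O. B. Widlund. Overlapping Schwarz methods with a standard coarse space for almost incompressible linear elasticity. *SIAM J. Sci. Comput.*, 37:A811–A830, 2015.

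[8] S. H. Christiansen and R. Winther. Smoothed projections in finite element exterior calculus. *Math. Comp.*, 77:813–829, 2008.

[9] M. Costabel and A. McIntosh. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.*, 265:297–320, 2010.

[10] C. R. Dohrmann and O. B. Widlund. An overlapping Schwarz algorithm for almost incompressible elasticity. *SIAM J. Numer. Anal.*, 47:2897–2923, 2009.

[11] M. Dryja and O. B. Widlund. Domain decomposition algorithms with small overlap. *SIAM J. Sci. Comput.*, 15:604–620, 1994.

[12] F. R. Gantmacher. *The Theory of Matrices*, Vol. 2, Chapter XII. Chelsea, 1959.

[13] J. Gopalakrishnan, J. Guzmán and J. J. Lee. The Johnson–Mercier–Křížek elasticity element in any dimensions. arXiv:2403.13189.

[14] R. Hiptmair and A. Toselli. Overlapping and multilevel Schwarz methods for vector valued elliptic problems in three dimensions. In *Parallel Solution of Partial Differential Equations*, pages 181–208. Springer, 2000.

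[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[16] Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov. Robust subspace correction methods for nearly singular systems. *Math. Models Methods Appl. Sci.*, 17:1937–1963, 2007.

[17] Q. Liang, X. Xu and S. Zhang. On a sharp estimate of overlapping Schwarz methods in H(curl;Ω) and H(div;Ω). arXiv:2304.10026.

[18] D.-S. Oh and S. Zhang. New analysis of overlapping Schwarz methods for vector field problems in three dimensions with generally shaped domains. *J. Numer. Math.*, 2025. arXiv:2404.11986.

[19] J. E. Pasciak and J. Zhao. Overlapping Schwarz methods in H(curl) on polyhedral domains. *J. Numer. Math.*, 10:221–234, 2002.

[20] B. Raiţă. Potentials for $\mathcal A$-quasiconvexity. *Calc. Var. Partial Differential Equations*, 58:105, 2019.

[21] J. Schöberl. A posteriori error estimates for Maxwell equations. *Math. Comp.*, 77:633–649, 2008.

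[22] K. T. Smith. Formulas to represent functions by their derivatives. *Math. Ann.*, 188:53–77, 1970.

[23] A. Toselli. Overlapping Schwarz methods for Maxwell's equations in three dimensions. *Numer. Math.*, 86:733–752, 2000.

[24] A. Toselli and O. Widlund. *Domain Decomposition Methods—Algorithms and Theory*. Springer, 2005.

[25] Y. Wang. *Preconditioning for the Mixed Formulation of Linear Plane Elasticity*. PhD thesis, Texas A&M University, 2004.
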